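# Limits of Lipschitz Strategies for Equilibrium Computation in Multi-Stage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pieroth, Kohring, and Bichler (2023) learn strategies for continuous multi-stage games with neural networks, and they prove that their verifier is asymptotically sound for Lipschitz strategies. We determine what the restriction to such strategies can cost under their assumptions: bounded spaces, perfect recall, Lipschitz signals and chance moves, and continuous utilities, here normalized to $[0,1]$. With $N$ players, the worst-case utility loss of the best Lipschitz profile is exactly $1-1/N$. The lower bound holds in two-stage contests that have an exact pure equilibrium, and it applies to all continuous strategies, mixed or pure. With no chance moves and all past actions observed, an elimination contest with $O(N\log N)$ stages still forces a loss of $1-O(\log N/N)$. In both contests the verifier, on any fixed grid and in the large-sample limit, accepts some Lipschitz profile. We then consider games in which types have a joint density and each action is either observed exactly or not at all. A condition on who observes whom guarantees Lipschitz $\varepsilon$-equilibria for every $\varepsilon>0$. It is also necessary for this guarantee when there are two stages or all past actions are observed.

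*Key words:* Nash equilibrium, multi-stage games, Lipschitz strategies, verification, contests

## 1. Introduction

Sequential auctions, elimination contests, and Stackelberg markets are games with several stages and continuous actions. Few of them can be solved in closed form, so there is growing interest in solving them numerically. A numerical method must first choose a class of strategies. Neural policies with continuous activations are continuous: a small change in the signal causes a small change in the distribution of the action.

Pieroth, Kohring, and Bichler (2023), henceforth PKB, train such policies by self-play and test them with a verifier that searches for deviations on a grid. Their convergence theorem requires the opponents' strategies to be Lipschitz, and they regard this requirement as mild. The theorem concerns a given profile. It leaves open whether any Lipschitz profile deserves to pass the test.

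Universal approximation suggests that one should, at least when the game has an equilibrium. A measurable strategy agrees with a continuous one outside a set of small probability. In a multi-stage game, however, the opponents influence this probability. A player can steer the game to the signals at which another player's strategy has been smoothed.

### 1.1. Contributions

We call the smallest utility loss that Lipschitz profiles can approach the *Lipschitz gap*. All games below satisfy the assumptions of PKB's theorem and have utilities in $[0,1]$.

Our first contribution is the exact worst case. The gap never exceeds $1-1/N$, and two-stage constant-sum contests with a pure equilibrium come arbitrarily close to this bound (Theorem 5.1). Private information is not needed for a large gap. An elimination contest with observed actions, no chance moves, and a pure subgame perfect equilibrium has gap $1-O(\log N/N)$ (Theorem 5.2). These bounds do not depend on the Lipschitz constant, so neither a larger network nor longer training can overcome them. Yet on every fixed grid, some Lipschitz profile in these games has no profitable grid deviation (Corollary 5.1).

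Our second contribution identifies when the restriction costs nothing. Suppose that types have a joint density and that a player sees its own type and a fixed subset of the earlier actions. The gap is zero if every observed move has a *referee*: another player's move, made no earlier, that is known to all opponents who observe the first one. For two-stage games and for games with observed actions, this condition is also necessary for the gap to vanish for all utilities (Theorem 5.3). Thus one leader and one follower always admit Lipschitz approximate equilibria, while one leader and two simultaneous followers need not.

## 2. Related Work

### 2.1. Equilibrium computation and verification

PKB is the closest work. Martin and Sandholm (2023) represent mixed strategies by networks that transform random noise. With continuous activations these strategies are continuous, so our lower bounds apply to them. Thoma et al. (2023) compute and verify equilibria of sequential auctions in piecewise constant strategies, which our lower bounds do not cover. Milionis et al. (2022) give a topological obstruction to the convergence of learning dynamics. Our obstruction concerns representation and is independent of the dynamics.

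### 2.2. Existence of equilibrium

Myerson and Reny (2020) prove that approximate equilibria exist in regular projective games, without requiring continuous strategies. Harris et al. (1995) show that continuous games with observed actions may lack subgame perfect equilibria and that public randomization restores existence; see also He and Sun (2020). Simon and Tomkowicz (2018) construct a Bayesian game with no measurable approximate equilibrium. Our examples have exact pure equilibria, so the entire loss is due to continuity. We are not aware of earlier tight bounds on this loss, or of a characterization of the structures in which it vanishes.

### 2.3. Restricted strategies and techniques

In finite games, $1-1/N$ is the tight approximation bound for strategies of bounded support. This is due to Daskalakis et al. (2006) and Feder et al. (2007) for two players, and to Briest et al. (2008) and Hémon et al. (2008) in general. Our upper bound adapts their mixing scheme. Our two contests share the counting step of their lower bounds: everyone can win by deviating, but there are few prizes. The deviations succeed for a different reason, and supports are unrestricted.

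We also borrow four ideas from elsewhere. Arbitrarily small experiments can be highly informative (Aghion et al. 1991). A continuous device cannot make a clean binary decision on every input (Lamport 2012). Small perturbations of an action can carry messages (Manelli 1996). Shared randomness lets separate parties round a number consistently (e.g., Impagliazzo et al. 2022).

## 3. The Model

### 3.1. Continuous multi-stage games

We use the model of Myerson and Reny (2020). There are $N\ge2$ players and $T$ stages. In stage $t$, player $i$ receives a signal $\sigma_{it}(a_{<t})\in S_{it}$ about the history $a_{<t}$ and chooses an action in $\mathcal A_{it}$. Nature simultaneously draws from $p_t(\cdot\mid a_{<t})$. The complete history $a$ yields utilities $u_i(a)$. Perfect recall means that a player's signal determines its earlier signals and actions.

**Definition 3.1 (Admissible game).** A multi-stage game with perfect recall is *admissible* if

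1. all action and signal spaces are compact boxes, possibly single points;
2. every $\sigma_{it}$ is Lipschitz, and every $p_t$ is Lipschitz in the 1-Wasserstein distance;
3. every $u_i$ is continuous with values in $[0,1]$.

Up to the normalization, these are the assumptions of PKB's Theorem 5.1.

A strategy $\beta_i$ consists of Borel kernels $\beta_{it}:S_{it}\to\Delta(\mathcal A_{it})$. It is *continuous* if the kernels are weakly continuous, and *Lipschitz* if they are Lipschitz in the Wasserstein distance, with any constant. We write $\tilde u_i(\beta)$ for ex-ante utility and $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$.

### 3.2. Monitoring structures

**Definition 3.2 (Monitoring structure).** A *monitoring structure* is a finite set of moves. Each move $m$ has an owner, a stage, and a set $\Pi(m)$ of moves from earlier stages that it *observes*. A player has at most one move per stage. If $m'$ is an earlier move of the owner of $m$, then $\Pi(m')\cup\{m'\}\subseteq\Pi(m)$. The structure has *observed actions* if every move observes all moves from earlier stages.

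A *game on the structure* gives each move an action set $[0,1]^{d_m}$ with $d_m\ge1$. Before the first stage, nature may draw $v=(v_0,v_1,\dots,v_N)$ from a Lebesgue density on a finite-dimensional unit cube. The block $v_i$ is the type of player $i$, nobody sees $v_0$, and blocks may be empty. At move $m$, its owner $i$ sees $v_i$ and the actions taken at $\Pi(m)$. Utilities $u_i(v,a)\in[0,1]$ are continuous. Every such game is admissible.

## 4. Evaluation Metrics

The *utility loss* and the *Lipschitz gap* are

$$
\ell_i(\beta)=\sup_{\beta_i'}\tilde u_i(\beta_i',\beta_{-i})-\tilde u_i(\beta),\qquad
\ell(\beta)=\max_i\ell_i(\beta),\qquad
\gamma(\Gamma)=\inf_{\beta\text{ Lipschitz}}\ell(\beta).
$$

A profile is an $\varepsilon$-equilibrium if $\ell(\beta)\le\varepsilon$. PKB measure the loss only against pure Lipschitz deviations. A routine approximation argument, given in Appendix A, shows that this makes no difference.

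**Lemma 4.1.** *In an admissible game, if $\beta_{-i}$ is continuous, then the supremum in $\ell_i(\beta)$ is unchanged when restricted to pure Lipschitz strategies.*

The verifier of PKB considers step-function deviations whose values lie on a finite action grid of precision $D$. Let $\ell_i^D(\beta)$ be the largest gain from such a deviation, and let $\ell^D=\max_i\ell_i^D$. PKB prove two facts for Lipschitz profiles in admissible games (Theorem 5.1 and Appendix C there). The verifier's estimate converges almost surely to $\ell_i^D(\beta)$ as the sample grows. As $D\to\infty$, this quantity is asymptotically at least the supremum of the gains from pure Lipschitz deviations. Since $\ell_i^D\le\ell_i$, Lemma 4.1 gives

$$
\lim_{D\to\infty}\ell^D(\beta)=\ell(\beta)\quad\text{for every Lipschitz }\beta. \tag{1}
$$

## 5. The Cost of Lipschitz Strategies

This section states the results. Section 6 describes the games, and the appendices contain the proofs.

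### 5.1. The worst case

**Theorem 5.1.** *Let $N\ge2$.*

*(a) Every admissible $N$-player game satisfies $\gamma(\Gamma)\le1-1/N$.*

*(b) For every $\delta>0$ there is an admissible two-stage $N$-player game, with a public polynomial signal and smooth utilities that sum to one, which has a pure Nash equilibrium and in which every continuous profile satisfies $\ell(\beta)\ge1-1/N-\delta$.*

Part (b) uses a signal that multiplies an action by a hidden state. The next result needs no hidden information.

**Theorem 5.2.** *Let $N\ge2$ satisfy $N>3100\ln N$. There is an admissible $N$-player game with observed scalar actions, no chance moves, Lipschitz utilities, and $O(N\log N)$ stages, which has a pure subgame perfect equilibrium and in which every continuous profile satisfies*

$$
\frac1N\sum_{i=1}^N\ell_i(\beta)\ \ge\ 1-\frac{3100\ln N}{N}.
$$

By Theorem 5.1(a), the distance of this bound from one is optimal up to a factor $O(\log N)$. We have not optimized the constant.

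### 5.2. Consequences for verification

**Corollary 5.1.** *In the games of Theorems 5.1(b) and 5.2, for every $D$ there is a pure Lipschitz profile $\beta^D$ with $\ell^D(\beta^D)\le0$.*

Together with (1), this shows that searching over profiles and refining the grid do not commute:

$$
\limsup_{D\to\infty}\ \inf_{\beta\text{ Lipschitz}}\ell^D(\beta)\ \le\ 0
\qquad\text{but}\qquad
\inf_{\beta\text{ Lipschitz}}\ \lim_{D\to\infty}\ell^D(\beta)=\gamma(\Gamma).
$$

In these games, each grid certifies some Lipschitz profile, and a finer grid refutes every such certificate.

### 5.3. When Lipschitz strategies suffice

**Definition 5.1 (Referee).** Let $m$ be a move of player $i$. A *referee* for $m$ is a move $m^*$ of another player, in the same stage as $m$ or later, with the following property: every move of a player other than $i$ that observes $m$ either equals $m^*$ or observes $m^*$. A structure is *refereed* if every move that another player observes has a referee.

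**Theorem 5.3.**

*(a) Every game on a refereed monitoring structure has a Lipschitz $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*(b) Suppose that a monitoring structure has two stages or has observed actions, and that it is not refereed. Then some game on it, with scalar actions, no types, and Lipschitz utilities, has a pure Nash equilibrium while every continuous profile satisfies $\ell(\beta)\ge1/(1440N^4)$.*

For part (a), the players round all actions to a grid and follow an equilibrium of the resulting finite game. Any continuous rounding rule is ambiguous somewhere, and a deviator could aim at that point to make the observers disagree. The referee therefore selects the rounding rule at random and announces it through a small perturbation of its own action. The deviator must act before learning the rule.

**Corollary 5.2.**

*(a) Every game on a two-player monitoring structure has gap zero.*

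*(b) Consider a structure with observed actions and nonempty sets of movers $M_1,\dots,M_T$. All games on it have gap zero if and only if there are no $t<T$ and $i$ with $M_t=\{i\}$ and $|M_{t+1}\setminus\{i\}|\ge2$.*

With observed actions, the gap is thus zero if every stage has one mover, and also if every stage has at least two. It can be positive only when a move made alone is followed directly by simultaneous moves of two other players.

## 6. The Games

### 6.1. Forecasting contest

Fix an integer $Q\ge N$ and put $B=Q^2$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, with $\kappa(0)=1$ and $\kappa(z)=0$ for $|z|\ge1/(2Q)$.

There are $N$ markets. In stage 1, nature draws their returns $\omega_1,\dots,\omega_N$ independently and uniformly from $\{1/Q,2/Q,\dots,1\}\subset[0,1]$. At the same time, each player $j$ invests $a_j\in[0,1]$ in market $j$. In stage 2, everyone sees all investments $a_j$ and all revenues $s_j=a_j\omega_j$, so the signal space is $[0,1]^{2N}$. Each player $i$ then submits a forecast $z_i\in[0,1]^N$. Scores and utilities are

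$$
Y_i=\sum_{j=1}^N\kappa(z_{ij}-\omega_j),\qquad u_i=\frac{B^{Y_i}}{\sum_kB^{Y_k}}.
$$

Any positive investment reveals the return. A continuous opponent, however, responds to a tiny investment almost as it would to none. Each player can therefore learn a return that its opponents fail to use.

### 6.2. Elimination contest

Put $H=1536\ln N$ and $L=\lceil\log_{4/3}N\rceil$. Each player has a weight $w_k\in[0,1]$, initially one, and $W=\sum_kw_k$. There are $NL$ rounds, and each player leads $L$ of them in a fixed order.

A round has two stages. The leader first announces a threshold $\theta\in[-1,2]$. All players then vote $x_k\in[0,1]$ simultaneously. Define

$$
p=\frac{\sum_kw_kx_k}{\max\{W,H\}},\qquad \varphi(z)=\operatorname{clip}(16z-1),\qquad \psi(W)=\operatorname{clip}(W/H-1).
$$

The weights are updated by

$$
w_k\leftarrow w_k\Big[1-\psi(W)\big(x_k\,\varphi(\theta-p)+(1-x_k)\,\varphi(p-\theta)\big)\Big]. \tag{2}
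$$

Thus a player who votes 1 loses weight if the vote share falls clearly below the threshold. A player who votes 0 loses weight if it lies clearly above. Elimination stops once $W\le H$. After the last round, a prize mass of $2H$ is rationed among the survivors:

$$
u_k=\frac{2H\,w_k}{\max\{W,2H\}}.
$$

All past actions are public. The utilities are Lipschitz, lie in $[0,1]$, and sum to at most $2H$.

In equilibrium all votes jump together from 1 to 0 at $\theta=1/2$. Continuous strategies cannot jump, so the leader can find a threshold that eliminates a constant fraction of the weight.

### 6.3. Stackelberg game with several followers

A leader, player 0, chooses $\theta\in[0,1]$. Followers $1,\dots,K$, with $K\ge2$, observe $\theta$ and simultaneously choose $x_k\in[0,1]$. Let $f(\theta,x)=\operatorname{clip}(2x+1-3\theta)$. The followers have targets $y_1=f(\theta,x_K)$ and $y_k=x_{k-1}$ for $k\ge2$. Utilities are

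$$
u_k=1-(x_k-y_k)^2\quad(1\le k\le K),\qquad u_0=\frac1K\sum_{k=1}^K(x_k-y_k)^2. \tag{3}
$$

Suppose all followers choose 1 when $\theta\le1/2$ and 0 otherwise. Then every target is met for every $\theta$. Each follower gets its maximal utility, and the leader gets zero whatever it does. With any choice of $\theta$, this is a pure equilibrium.

## 7. Conclusions

Under the assumptions of PKB's verification theorem, Lipschitz strategies guarantee a loss arbitrarily close to $1-1/N$ and nothing better, even in games with a pure equilibrium. A general solver therefore needs discontinuous strategies or further assumptions on the game. On refereed monitoring structures, Lipschitz strategies suffice.

Our games are worst-case constructions and do not contradict the numerical results of PKB. Their auction, contest, and pricing models have discontinuous utilities, so Theorem 5.3(a) does not apply to them directly either. We leave open whether the logarithm in Theorem 5.2 is needed. We also leave open the exact criterion for structures that have both more than two stages and partially observed actions.

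## Appendix A. The Upper Bound

We repeatedly use the fact that a Borel kernel into a box is the law of $F(s,U)$, where $F$ is a Borel function and $U$ is an independent uniform variable.

### A.1. Proof of Lemma 4.1

Fix any strategy $\beta_i'$ and $\eta>0$. For $t=T,T-1,\dots,1$, we replace $\beta_{it}'$ by a pure Lipschitz rule and lose at most $\eta/T$.

Suppose the stages after $t$ have been replaced. Let $V(h,a)$ be the expected utility of $i$ given the history $h=a_{<t}$ and its own stage-$t$ action $a$. All kernels that enter $V$ are weakly continuous, the spaces are compact, and $u_i$ is continuous. Hence $V$ is continuous.

The law of $h$ does not depend on $\beta'_{it}$, and the current utility is $\mathbb E\,V(h,F(\sigma_{it}(h),U))$. By Fubini's theorem, some fixed value $u$ of $U$ does at least as well. Lipschitz functions are dense in $L^1$ of the law of $\sigma_{it}(h)$. Projecting onto $\mathcal A_{it}$ and passing to a subsequence, we obtain Lipschitz maps $S_{it}\to\mathcal A_{it}$ that converge almost surely to $F(\cdot,u)$. By bounded convergence, one of them loses at most $\eta/T$. ∎

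The approximating maps may be contracted slightly toward the center of $\mathcal A_{it}$. We may thus assume that they avoid the lower corner of $\mathcal A_{it}$ whenever this box is not a point.

### A.2. Proof of Theorem 5.1(a)

Let $c_k$ be the strategy of player $k$ that always plays the lower corner.

**Lemma A.1.** *Let $\tau_k$ be a pure Lipschitz strategy that avoids the lower corner of every action box that is not a point. Any lottery between $\tau_k$ and $c_k$, drawn before play, is outcome-equivalent to a Lipschitz strategy.*

*Proof.* Let $t_0$ be the first stage at which $\mathcal A_{kt_0}$ is not a point. If there is none, the claim is trivial. At $t_0$, randomize between the two prescribed actions with the probabilities of the lottery.

For $t>t_0$, let $Z_0$ be the image under $\sigma_{kt}$ of the histories in which $a_{kt_0}$ is the corner. Let $Z_1$ be the image of those in which $a_{kt_0}$ lies in the range of $\tau_{kt_0}$. These sets are compact, and they are disjoint by perfect recall. So there is a Lipschitz function $\lambda:S_{kt}\to[0,1]$ that equals 0 on $Z_0$ and 1 on $Z_1$. In stage $t$, play the action $\lambda(s)\tau_{kt}(s)+(1-\lambda(s))c_{kt}$. ∎

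Fix $\eta>0$ and define $\beta_1,\dots,\beta_N$ in order. By Appendix A.1, choose an $\eta$-best response $\tau_k$ to $(\beta_1,\dots,\beta_{k-1},c_{k+1},\dots,c_N)$ that satisfies the hypothesis of Lemma A.1. Let $\beta_k$ be the Lipschitz strategy that plays $\tau_k$ with probability $1/k$ and $c_k$ otherwise.

The event that $k$ draws $\tau_k$ and every $j>k$ draws $c_j$ has probability

$$
\frac1k\prod_{j=k+1}^N\Big(1-\frac1j\Big)=\frac1N.
$$

Conditional on this event, any deviation of $k$ gains at most $\eta$. Otherwise it gains at most 1. Hence $\ell_k(\beta)\le1-1/N+\eta$ for all $k$, and $\eta$ was arbitrary. ∎

## Appendix B. The Lower Bounds

### B.1. Proof of Theorem 5.1(b)

Take the forecasting contest with $Q\ge\max\{N,3N^2/\delta\}$. It is admissible, since nature's distribution is fixed and the signal is polynomial and contains each player's own investment.

**An exact equilibrium.** Let every player invest 1. Let player $k$ forecast $z_{kj}=\operatorname{clip}(s_j/a_j)$ if $a_j>0$, and $z_{kj}=k/Q$ if $a_j=0$. Everyone receives $1/N$.

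Suppose player $i$ deviates. If $a_i>0$, all opponents attain the maximal score, and $i$ receives at most $1/N$.

If $a_i=0$, the signal is independent of $\omega_i$. Utility increases in the own score, so it is optimal to forecast the other markets exactly. A forecast $z_{ii}$ scores for at most one value $q$ of $\omega_i$, so we may assume $z_{ii}=q$. Compare this with scoring nothing in market $i$. On the event $\omega_i=q$, the gain is

$$
\frac{B}{B+N-1}-\frac1N=\frac{B-1}{B+N-1}\cdot\frac{N-1}{N}
$$

if no opponent forecasts $q$. If one opponent does, the gain is

$$
\frac{B}{2B+N-2}-\frac1{B+N-1}=\frac{B-1}{B+N-1}\cdot\frac{B+N-2}{2B+N-2}.
$$

The first gain is at least the second because $(N-2)(B-1)\ge0$. Hence $z_{ii}=i/Q$ is optimal. The $N$ forecasts for market $i$ are then distinct, and by symmetry $i$ receives $1/N$. No deviation is profitable.

**Continuous profiles.** Fix a continuous profile $\beta$ and a player $i$. For $\tau\in(0,1]$, consider the pure Lipschitz deviation

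$$
a_i=\tau,\qquad z_{ij}=\operatorname{clip}\big(s_j/\max\{a_j,\tau\}\big).
$$

The opponents' investments are independent of $\omega$, and their law does not depend on $\tau$. Let $J=\{j\ne i:a_j>0\}$. With probability tending to one as $\tau\to0$, no opponent's investment lies in $(0,\tau)$. In that case $Y_i\ge|J|+1$.

Every opponent's score is at most $|J|+X$, where

$$
X=\sum_{k\ne i}\ \sum_{j\notin J}\kappa(z_{kj}-\omega_j).
$$

If $a_i$ were 0, then given the investments, the signal would be independent of $\omega_j$ for each $j\notin J$. Each term of $X$ would have conditional expectation at most $1/Q$, so that $\mathbb EX\le N^2/Q$. For fixed $(\omega,a_{-i})$, the signal is continuous in $a_i$. Continuity of $\beta_{-i}$ and bounded convergence therefore give $\lim_{\tau\to0}\mathbb EX\le N^2/Q$. By Markov's inequality,

$$
\limsup_{\tau\to0}\Pr(X\ge1/2)\le2N^2/Q.
$$

If $Y_i\ge|J|+1$ and $X<1/2$, then $u_i\ge1-NB^{-1/2}=1-N/Q$. So the best-response utility of every player is at least $1-3N^2/Q\ge1-\delta$. The utilities under $\beta$ sum to one, so some player has loss at least $1-1/N-\delta$. ∎

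### B.2. Proof of Theorem 5.2

Take the elimination contest. The assumption on $N$ implies $H\ge32$ and $L\le N$.

**An exact equilibrium.** Let every leader announce $1/2$. Let every player vote 1 if $\theta\le1/2$ and 0 otherwise. Consider any subgame and any deviation by a single player $i$.

In a round with $W\le H$, no weight changes. Let $W>H$. If $\theta\le1/2$, the opponents vote 1 and $p\ge1-1/H\ge\theta$. If $\theta>1/2$, they vote 0 and $p\le1/H\le\theta$. In both cases (2) leaves their weights unchanged.

A deviation can thus only reduce $w_i$. For fixed weights of the opponents, $u_i$ is nondecreasing in $w_i$. The profile is therefore subgame perfect.

**Continuous profiles.** Fix a continuous profile $\beta$ and a player $i$. Consider a round that starts at a history $h$ with $W>H$, and let

$$
\mu(h,\theta)=\frac1W\sum_{k\ne i}w_k\,\mathbb E[x_k\mid h,\theta]\in[0,1].
$$

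This function is jointly continuous. We suppress $h$. Player $i$ deviates as follows.

- In every such round it votes 1 if $\mu(\theta)\ge\theta$, and 0 otherwise.
- If it leads and $\mu(1/2)\ge1/2$, it announces the smallest $\theta\in[1/2,2]$ with $\mu(\theta)=\theta-3/16$.
- If it leads and $\mu(1/2)<1/2$, it announces the smallest $\theta\in[-1,1/2]$ with $\mu(\theta)=\theta+3/16$.

The thresholds exist by the intermediate value theorem. They are Borel in $h$, because the smallest zero of a jointly continuous function on a compact interval is lower semicontinuous. When $W\le H$, player $i$ plays any constants.

Call a round with $W>H$ *typical* if $|p-\mu(\theta)|\le1/16$. Player $i$ contributes at most $1/H\le1/32$ to $p$. Given $(h,\theta)$, the other votes are independent, and $\sum_k(w_k/W)^2\le1/W$. By Hoeffding's inequality, the round is atypical with probability at most

$$
2\exp(-2W/32^2)\le2\exp(-H/512)=2N^{-3}.
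$$

There are at most $N^2$ rounds. So with probability at least $1-2/N$, all rounds with $W>H$ are typical. We work on this event.

Player $i$ never loses weight. If it votes 1, then $\theta-p\le1/16$, and if it votes 0, then $p-\theta\le1/16$. In both cases the relevant value of $\varphi$ is zero.

Now suppose that $i$ leads a round with $W\ge2H$, so that $\psi(W)=1$. There are two cases.

- If $\mu(\theta)=\theta-3/16$ and $\theta\ge1/2$, then $1/4\le p\le\theta-1/8$. By (2), the new total weight is $(1-p)W\le3W/4$.
- If $\mu(\theta)=\theta+3/16$ and $\theta\le1/2$, then $\theta+1/8\le p\le3/4$. The new total weight is $pW\le3W/4$.

Weights never increase, player $i$ leads $L$ rounds, and $(3/4)^LN\le1$. The final total weight is therefore at most $2H$, and $u_i=1$.

Hence every player's best-response utility is at least $1-2/N$. The utilities under $\beta$ sum to at most $2H$. The average loss is at least

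$$
1-\frac{2+3072\ln N}{N}\ \ge\ 1-\frac{3100\ln N}{N}.\qquad∎
$$

### B.3. Proof of Corollary 5.1

In the forecasting contest, choose $\tau\in(0,1]$ such that no grid investment lies in $(0,\tau)$. Let every player $k$ invest 1 and forecast

$$
z_{kj}=\operatorname{clip}\left(\frac{s_j+\max\{\tau-a_j,0\}\,k/Q}{\max\{a_j,\tau\}}\right).
$$

In the elimination contest, choose $\tau>0$ such that no grid threshold lies in $(1/2,1/2+\tau)$. Let the leaders announce $1/2$, and let everyone vote $1-\operatorname{clip}\big((\theta-1/2)/\tau\big)$.

Both profiles are pure and Lipschitz, and both produce the outcome of the exact equilibrium above. Against any unilateral deviation with values on the grid, the opponents act exactly as in that equilibrium. No such deviation is profitable. ∎

## Appendix C. Monitoring Structures

### C.1. Proof of Theorem 5.3(a)

Fix integers $n,R\ge1$. Let $d$ be the total dimension of $(v,a)$. Let $\operatorname{osc}(\cdot)$ be a common modulus of continuity of the utilities in the maximum norm.

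**Step 1: A finite game.** Cut $[0,1]$ into $n$ equal cells and let $G$ be the set of their midpoints. Write $[v]$ for the coordinatewise rounding of $v$ to these midpoints.

Replace the prior density by its average on each product of cells. The total variation distance $\Delta_n$ between the two priors tends to zero, because continuous functions are dense in $L^1$. The replacement changes every expected utility by at most $\Delta_n$. Until the last step we use the averaged prior. Under it, $v-[v]$ is uniform and independent of $[v]$.

Let $\hat\Gamma$ be the finite game with types $[v]$, action sets $G^{d_m}$, and the same structure and utilities. It has perfect recall. By the theorems of Nash and Kuhn, it has an equilibrium $b$ in behavior strategies. We extend $b$ arbitrarily to impossible types and denote its utilities by $\hat u_i$.

**Step 2: Rounding rules and codewords.** For each *seed* $r\in\{1,\dots,R\}$ we define a Lipschitz kernel $q_r:[0,1]\to\Delta(G)$. Between neighboring grid points $g<g'$, cut the middle half of $[g,g']$ into $R$ equal intervals. To the left of the $r$-th interval, $q_r$ returns $g$. To the right it returns $g'$. On that interval the probabilities are interpolated linearly. Outside the convex hull of $G$, it returns the nearest grid point.

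Apply $q_r$ independently to the coordinates of $a\in[0,1]^{d_m}$. Then:

1. $q_r(a)$ is supported within distance $1/n$ of $a$.
2. If $a$ is within $1/(4n)$ of a grid point $g$, then $q_r(a)=\delta_g$ for every $r$.
3. For each $a$, at most $d_m$ seeds make $q_r(a)$ nondeterministic.

Let $[a]_r$ be the lexicographically smallest point in the support of $q_r(a)$.

Define *codewords* $c(g,r)=g+\frac{r}{4nR}(1,0,\dots,0)$. They are distinct feasible actions. By property 2, every seed rounds $c(g,r)$ to $g$. Piecewise linear interpolation in the first coordinate gives a Lipschitz kernel $\pi$ from actions to seeds with $\pi(c(g,r))=\delta_r$.

For types, fix a Lipschitz kernel $q_0$ that returns the cell midpoint of each coordinate, except within $1/(2nR)$ of a cell boundary. A given coordinate is exceptional with probability at most $1/R$.

**Step 3: The profile.** Fix a referee $m^*$ for every move $m$ that another player observes. At a move $m'$, its owner $j$ proceeds as follows.

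1. Draw a fresh uniform seed $r_{m'}$, and draw $\hat v_j\sim q_0(v_j)$.
2. For each $m\in\Pi(m')$, select a seed $r$. Use $r_{m'}$ if $m'=m^*$. Draw $r\sim\pi(a_{m^*})$ if $m^*\in\Pi(m')$. In all other cases use $r=1$. Then draw $\hat g_m\sim q_r(a_m)$.
3. Draw $g_{m'}$ from $b$ at the grid signal $(\hat v_j,(\hat g_m)_{m\in\Pi(m')})$, and play $c(g_{m'},r_{m'})$.

Only finitely many actions are used, and their probabilities are polynomials in bounded Lipschitz functions of the signal. So this defines a Lipschitz profile $\beta$.

If everyone follows $\beta$ and no type coordinate is exceptional, then all types and grid actions are decoded correctly. The grid actions then follow $b$. Hence

$$
\tilde u_i(\beta)\ge\hat u_i-\operatorname{osc}(1/n)-d/R. \tag{4}
$$

**Step 4: Deviations.** Let player $i$ use any strategy $\beta_i'$. Say that the play *fails* if a type coordinate is exceptional, or if $q_{r_{m^*}}(a_m)$ is nondeterministic for some move $m$ of $i$ that an opponent observes. The seed $r_{m^*}$ is drawn by an opponent, no earlier than the stage of $m$. It is therefore independent of $a_m$. By property 3, the play fails with probability at most $d/R$.

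We compare this with an *ideal play* that uses the same types, seeds, and random variables for $\beta_i'$ and $b$. Player $i$ still uses $\beta_i'$. Each of its actions receives the label $g_m=[a_m]_{r_{m^*}}$, or $[a_m]_1$ if no opponent observes it. An opponent $j$ at move $m'$ draws $g_{m'}$ from $b$ at the signal $([v_j],(g_m)_{m\in\Pi(m')})$ and plays $c(g_{m'},r_{m'})$.

Unless the actual play fails, the two plays coincide. This follows by induction over the stages. An opponent decodes every action that does not belong to $i$ correctly, whatever seed it uses, because that action is a codeword. An opponent who observes a move $m$ of $i$ is either at $m^*$ or sees the codeword played at $m^*$. It therefore uses the seed $r_{m^*}$ and obtains $[a_m]_{r_{m^*}}$.

In the ideal play, $([v],g)$ is the outcome of a mixed deviation against $b_{-i}$ in $\hat\Gamma$. To see this, condition on the opponents' seeds, the offset $v_i-[v_i]$, and the random variables of $\beta_i'$. These are independent of $[v]$ and of the opponents' randomization under $b$. Given them, the grid signal of $i$ at a move $m$ determines $v_i$ and the opponents' actions that $i$ observes. By perfect recall and recursion, it also determines the earlier actions of $i$, and hence $a_m$ and $g_m$. This is a pure strategy of $\hat\Gamma$.

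It follows that $\mathbb E\,u_i([v],g)\le\hat u_i$ in the ideal play. By property 1 and the bound on failure,

$$
\tilde u_i(\beta_i',\beta_{-i})\le\hat u_i+\operatorname{osc}(1/n)+d/R. \tag{5}
$$

Returning to the original prior, (4) and (5) give $\ell(\beta)\le2\big(\operatorname{osc}(1/n)+d/R+\Delta_n\big)$. This is at most $\varepsilon$ for large $n$ and $R$. ∎

### C.2. An auxiliary lower bound

**Lemma C.1.** *Suppose a monitoring structure contains a move $m$ in stage $t$, and $K\ge2$ moves of other players in stage $t+1$ that observe $m$. Suppose these $K+1$ moves observe all moves before stage $t$, and no stage-$t$ move other than $m$ is observed by all $K$ of the later moves. Then some game on the structure, with scalar actions, no types, and Lipschitz utilities, has a pure equilibrium while every continuous profile has loss at least $1/(1440K^4)$.*

*Proof.* Call the action at $m$ the leader's action $\theta$, and call the $K$ later actions $x_1,\dots,x_K$. Give their owners the utilities (3), and give all other players utility zero. The pure equilibrium of Section 6.3 remains one, with constant actions at all other moves.

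Let $\beta$ be continuous and put $\varepsilon=\ell(\beta)$. Fix the history $h$ before stage $t$ and the action $\theta$. The other stage-$t$ actions and the followers' private random variables $U_1,\dots,U_K$ are then mutually independent. We call them the inputs.

Let $E_k$ be conditional expectation given $U_k$ and the stage-$t$ actions that follower $k$ observes. By independence, $E_K\cdots E_1$ is conditional expectation given the inputs common to all followers. There are none, so $E_K\cdots E_1$ is the plain expectation.

With $L^2$ norms, put

$$
e_k=\|x_k-E_ky_k\|,\qquad \rho=\sum_ke_k,\qquad \mu=\mathbb E\,x_K,\qquad c=f(\theta,\mu).
$$

Since $E_kx_k=x_k$, we have

$$
\|x_k-y_k\|^2=e_k^2+\|y_k-E_ky_k\|^2. \tag{6}
$$

The target $y_k$ does not depend on $U_k$, so $E_ky_k$ is a function of the follower's signal. By (6), switching to this action gains $e_k^2$. Averaging over $(h,\theta)$ under $\beta$, we obtain $\mathbb E_\beta[e_k^2]\le\varepsilon$ for each $k$.

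Each $E_k$ is a contraction, so $\|x_K-E_K\cdots E_2x_1\|\le e_2+\dots+e_K$. Moreover, $E_K\cdots E_2x_1=E_K\cdots E_1x_1$ is constant. Hence $\|x_K-\mu\|\le\rho$. Since $f$ is 2-Lipschitz in its second argument, $\|y_1-c\|\le2\rho$.

Both $\|x_k-c\|$ and $\|x_k-y_k\|$ are at most $e_k+\|y_k-c\|$. As $y_{k+1}=x_k$, induction bounds both by $2\rho+e_1+\dots+e_k\le3\rho$. In particular, $|\mu-c|\le3\rho$. By (6) and the Cauchy–Schwarz inequality, the leader's conditional utility $V(h,\theta)=\frac1K\sum_k\|x_k-y_k\|^2$ satisfies

$$
\frac{(\mu-c)^2}{9K^2}\ \le\ \frac{\rho^2}{K^2}\ \le\ V(h,\theta)\ \le\ 9\rho^2\ \le\ 9K\sum_ke_k^2. \tag{7}
$$

The upper bound shows that the leader's utility under $\beta$ is at most $9K^2\varepsilon$.

Now fix $h$ and vary $\theta$. The function $\mu(\theta)$ is continuous, and there are two cases.

- If $\mu(1/2)\ge1/2$, then $2\mu(\theta)+1-3\theta$ equals 0 at some $\theta\in[1/2,1]$. There $c=0$ and $\mu=(3\theta-1)/2\ge1/4$.
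- If $\mu(1/2)<1/2$, then it equals 1 at some $\theta\in[0,1/2]$. There $c=1$ and $\mu=3\theta/2\le3/4$.

In both cases (7) gives $\max_\theta V(h,\theta)\ge1/(144K^2)$. The function $V$ is jointly continuous, so its smallest maximizer is a Borel function of $h$. The leader observes $h$ and can deviate to this maximizer. Therefore

$$
\varepsilon\ \ge\ \frac1{144K^2}-9K^2\varepsilon,
$$

which implies $\varepsilon\ge1/(1440K^4)$. ∎

### C.3. Proof of Theorem 5.3(b) and Corollary 5.2

**Two stages.** Let $m$ be a move that other players observe and that has no referee. It lies in stage 1. Let $K$ be the number of moves of other players that observe it. If $K=1$, that move would be a referee. Any other stage-1 move observed by all $K$ of them would also be a referee. So Lemma C.1 applies with $t=1$ and $2\le K<N$.

**Observed actions.** Delete any empty stages. Suppose $M_t=\{i\}$ and $|M_{t+1}\setminus\{i\}|\ge2$ for some $t$ and $i$. Then Lemma C.1 applies with $K=2$.

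Suppose instead that this pattern does not occur. We show that the structure is refereed. Let $m$ be a stage-$t$ move of $i$ that another player observes. Let $t'\ge t$ be the first stage in which a player other than $i$ moves.

- If $t'=t$, any move of another player in that stage is a referee.
- If $t'>t$, then $M_{t'-1}=\{i\}$, so exactly one other player moves in stage $t'$. All remaining moves of other players that observe $m$ come later and observe this move. It is therefore a referee.

So an unrefereed structure contains the pattern, which completes the proof of Theorem 5.3(b). Together with Theorem 5.3(a), the two alternatives also prove Corollary 5.2(b).

**Two players.** If the opponent observes $m$, let $m^*$ be its first move that does so. Its later moves observe $m^*$ by Definition 3.2. So $m^*$ is a referee, and Corollary 5.2(a) follows from Theorem 5.3(a). ∎
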